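# Universal Adaptive Experiments: Efficiency, Safety, and the Price of Not Knowing the Post-Experiment Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive experiments are run to keep regret low, and their data are later reused for decisions that nobody specified in advance. We ask what it costs to serve all such decisions at once. Charge an experiment its regret plus $\kappa$ per round. Call it *universal* for budget $B$ if its data can simulate, with small total variation error, any adaptive experiment that costs at most $B$.

For a fixed model and $B\kappa\to\infty$, we determine the least expected cost of universality at every interior parameter. It is $(\rho+o(1))B$, where $\rho$ is the value of an explicit semidefinite program. This holds for Gaussian linear bandits on any compact action set. It also holds for smooth identifiable models with finitely many actions and outcomes and positive outcome probabilities, which include tabular Markov decision processes with positive transition probabilities. The price $\rho$ is at most the number $d$ of parameters, and it equals $d$ for linear and logistic bandits.

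Two finite-time results connect universality with safety. First, in $K$-armed bandits with Gaussian or Laplace noise, every policy with an exponential regret tail for gaps up to $1$ is universal for gaps up to $1/2$. Second, in linear bandits with a fixed action set, one anytime policy has expected regret $O(d\sqrt T)$ and a dimension-free exponential regret tail. Under Gaussian noise it is also universal, at price $O(d)$.

## 1 Introduction

A bandit experiment has two products. One is the reward earned while it runs. The other is a data set, which may later be used to estimate effects, rank alternatives, or evaluate another learning algorithm. The two compete, because a policy lowers regret by not sampling inferior actions.

Zhu and Simchi-Levi [28] show that a single policy can do well on both. Their variance-inflated Thompson Sampling (TS-VI) has expected regret $\tilde O(\sqrt{KT})$ and an exponentially decaying regret tail. They also prove guarantees for two post-experiment tasks, best arm selection and mean estimation. They leave linear bandits and Markov decision processes (MDPs) open.

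Each post-experiment task in [28] needs its own analysis. Yet the person who runs an experiment seldom knows which questions will be asked of it. This raises the question studied here:

*Can one low-regret experiment be as good, for every later decision, as any experiment tailored to that decision, and how much more must it cost?*

### 1.1 Our contributions

We call an experiment universal for budget $B$ if any rival experiment of cost at most $B$ can be replayed from its data. Every post-experiment guarantee of such a rival then transfers, for any bounded loss.

**The exact price of universality.** The main result, Theorem 4, identifies the least cost of universality with its leading constant, parameter by parameter. It covers Gaussian linear bandits and finite smooth models, defined in Section 5. It is asymptotic: the model is fixed and the budget is large compared with the square root of the horizon. The price is at most the number of parameters, however many actions there are. It is exactly $d$ for linear and logistic bandits, whatever the action set and the gaps. For tabular MDPs with positive transition probabilities it is the value of a covering linear program.

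**Safety implies universality.** In $K$-armed bandits with Gaussian or Laplace noise, an exponential regret tail by itself makes a policy universal on instances with gaps at most $1/2$ (Theorem 2). Nothing else about the policy is used. So the within-experiment theorem of [28] already gives TS-VI a guarantee for every post-experiment task.

**A finite-time policy for linear bandits.** For a fixed compact action set, gaps at most $1$ and $1$-sub-Gaussian noise, one anytime policy has regret $O((d+\ln(1/\delta))\sqrt T)$ with probability $1-\delta$, for every $\delta$ (Theorem 1). Under Gaussian noise it is universal for a budget of order $\sqrt T$ (Theorem 3).

### 1.2 Other Related Work

**Safety in bandit algorithms.** Fan and Glynn [8] show that policies optimized for expected regret have heavy regret tails. Light tails are obtained in [23, 28], and for linear bandits in [23, 31]. The bounds of Foster et al. [9] have the shape of Theorem 1, with an additional covering-number logarithm. Expected regret $O(d\sqrt T)$ without logarithms is proved in [30]. Theorem 1 gives the logarithm-free mean and the dimension-free tail together, without knowledge of the horizon.

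**Bandit experimental design.** Regret has been traded against estimation error [7, 21], inference on specified targets [32], and the quality of a final choice [20]. Charging for both regret and time follows Qin and Russo [20]. Evaluation of several policies from one linear bandit data set is studied in [6]. These works fix a type of task, whereas we quantify over all tasks and all adaptive rivals. When all policies cost the same, our MDP program reduces to coverage quantities of the kind studied in [3, 27].

**Comparison of experiments and replay.** Our criterion is a budgeted version of the order of Blackwell [5], in Le Cam's approximate form. Hansen and Torgersen [10] compare non-adaptive Gaussian linear experiments. Song [25] treats adaptive experiments when one action dominates all others. Gaussian limits of adaptive experiments are developed in [2, 11]. Replaying logged observations to a learning algorithm goes back to [17, 18]. Lemma 3 uses the Gaussian splitting idea found in data fission [16] and in adaptive privacy composition [24].

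**Optimal design.** Lemma 1 combines the theorem of Kiefer and Wolfowitz [13] with spectral sparsification [4]. Weighting exploration by estimated gaps is due to Abe and Long [1]. It was used with epochs in [22] and with linear designs in [9, 15, 29]. We claim no novelty for this design principle.

We write $\|x\|_V^2=x^\top Vx$, $\preceq$ for the positive semidefinite order, $\mathrm{Id}$ for the identity matrix, and $\mathrm{TV}$ for total variation distance.

## 2 Model and Setup

An environment is indexed by an unknown $\theta\in\Theta$. Taking action $a\in\mathcal A$ produces an independent outcome $y\sim P_\theta(\cdot\mid a)$, which determines a reward with mean $\mu_\theta(a)$. The gap of $a$ is $\Delta_\theta(a)=\max_{a'}\mu_\theta(a')-\mu_\theta(a)$. As in [28], all gaps are at most $1$.

An *experiment* is a possibly randomized rule that, given the history, chooses the next action or stops. It must stop almost surely in every environment. Its *transcript* is the sequence of its actions and outcomes.

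In a *linear bandit*, $\mathcal A\subset\mathbb R^d$ is compact and spans $\mathbb R^d$. The outcome is the reward, which equals $\langle a,\theta\rangle$ plus mean-zero $\sigma$-sub-Gaussian noise. We put $\Lambda=\min\{d,\ln(2|\mathcal A|)\}$.

### 2.1 Evaluation metric

**Within-experiment regret.** The regret after $T$ rounds is $R(T)=\sum_{t\le T}\Delta_\theta(a_t)$. Following [28], efficiency refers to its mean and safety to its tail.

**Post-experiment decision.** Fix a charge $\kappa>0$ per round. An experiment of length $\tau$ has
$$\mathrm{Cost}=\sum_{t\le\tau}c_\theta(a_t),\qquad c_\theta(a)=\Delta_\theta(a)+\kappa .$$
We drop the subscript $\theta$ when no confusion can arise. Without the charge, a rival could sample the best action forever at no cost. Taking $\kappa=R/T$ gives cost at most $2R$ to every run with regret at most $R$ and length at most $T$.

**Definition 1.** An experiment $U$ is *$(B,\kappa,\delta)$-universal on $\Theta$* if, for every experiment $\pi$, there is a randomized map $\Phi_\pi$ that does not depend on $\theta$ and satisfies, for all $\theta\in\Theta$,
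$$\mathrm{TV}\big(\text{law of }\Phi_\pi(X^U),\ \text{law of }X^\pi\big)\le\delta+\mathbb P^\pi_\theta(\mathrm{Cost}>B).\tag{1}$$
Here $X^U$ and $X^\pi$ are the two transcripts under $\theta$. We call $\pi$ the *rival*.

Suppose the rival is followed by any decision rule, judged by any loss with values in $[0,1]$. Applying the same rule to $\Phi_\pi(X^U)$ changes the expected loss by at most the right side of (1). Indicator losses are allowed, so this covers error distributions, the power of tests, and the coverage of confidence sets. The guarantee is for each fixed rival. It does not cover a rival chosen after inspecting $X^U$.

### 2.2 Cost-weighted design

In the next lemma, $X_a$ is the information that action $a$ buys per unit of cost, and $z_a$ is the amount spent on $a$.

**Lemma 1.** *Let $a\mapsto X_a$ be a continuous map from a compact set $\mathcal A$ to positive semidefinite $d\times d$ matrices whose ranges span $\mathbb R^d$. Call a finite measure $z$ on $\mathcal A$ a* cover *if $\int X_a\,z(da)\succeq X_{a'}$ for all $a'\in\mathcal A$.*

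*(i) There is a cover of mass $d$ supported on at most $d^2+1$ actions.*

*(ii) If every $X_a$ has rank at most one, every cover has mass at least $d$.*

*(iii) If every $X_a$ has rank at most one, there is a cover of mass at most $9d$ supported on at most $4d$ actions.*

---

**Algorithm 1** Cost-weighted design for linear bandits

**Input:** $\mathcal A$ and $\beta>0$. Set $\hat\Delta_0\equiv0$.

**For** $m=0,1,2,\dots$:

1. Put $T_m=8d\,4^m$, $B_m=\beta\sqrt{T_m}$, $\kappa_m=18dB_m/T_m$ and $\hat c_m=\hat\Delta_m+\kappa_m$.
2. Take the cover $z$ of Lemma 1(iii) for $X_a=aa^\top/\hat c_m(a)$.
3. Play each $a$ in its support $\lceil B_mz_a/\hat c_m(a)\rceil$ times. From these plays alone, compute the Gram matrix $V_m$ and the least squares estimate $\hat\theta_m$.
4. Play an action with $\hat\Delta_m(a)=0$ until the epoch has lasted $T_m$ rounds.
5. Set $\hat\Delta_{m+1}(a)=\max_{a'}\langle a'-a,\hat\theta_m\rangle$.

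---

Step 3 uses at most $9dB_m/\kappa_m+4d\le T_m$ rounds. It gives $V_m\succeq B_m\,aa^\top/\hat c_m(a)$, and hence
$$\|a\|^2_{V_m^{-1}}\le \hat c_m(a)/B_m\qquad\text{for all }a\in\mathcal A.\tag{2}$$

## 3 Within-experiment regret

### 3.1 Main results

**Theorem 1 (Within-experiment regret).** *In a linear bandit with $\sigma$-sub-Gaussian noise and gaps at most $1$, Algorithm 1 satisfies, for all $\beta>0$, $T\ge1$ and $x\ge0$,*
$$\mathbb E[R(T)]\le\bar R,\qquad \mathbb P\big(R(T)>\bar R+x\big)\le\exp\Big(-\frac{\beta x}{512\sigma^2\sqrt T}\Big),$$
*where $\bar R=9\sqrt{dT}+(216\beta d+512\sigma^2\Lambda/\beta)\sqrt T$.*

The usual analysis conditions on all earlier estimates being accurate. That cannot give this tail, because short early epochs fail with probability that does not decrease with $T$. We show instead that estimation errors of any size are forgotten geometrically fast. Define
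$$e_m=\sup_a\big(|\hat\Delta_m(a)-\Delta(a)|-\tfrac12\Delta(a)\big)_+,\qquad \chi_m=\sup_{a\in\mathcal A\setminus\{0\}}\frac{\langle a,\hat\theta_m-\theta\rangle^2}{\|a\|^2_{V_m^{-1}}},$$
and let $\bar\chi_0=0$ and $\bar\chi_{m+1}=(\bar\chi_m+\chi_m)/2$.

**Lemma 2.** *On every sample path, for all $m$, all $a$ and all $\varepsilon\in(0,1/3]$,*
$$|\hat\Delta_{m+1}(a)-\Delta(a)|\le\tfrac32\varepsilon\Delta(a)+2\varepsilon(e_m+\kappa_m)+\frac{\chi_m}{2\varepsilon B_m},\tag{3}$$
$$e_m\le\frac{4d}{T_m}+\kappa_m+\frac{16\bar\chi_m}{B_m}.\tag{4}$$
*If $\chi$ is a combination of the $\chi_m$ with fixed nonnegative weights of total at most $1$, then $\mathbb E\exp(\chi/(4\sigma^2))\le e^\Lambda$.*

### 3.2 Implications

**Efficiency.** For $\sigma=\beta=1$, the expected regret is $O(d\sqrt T)$. This is the minimax order over action sets when $T\ge d^2$ [14, Chapter 24]. For $\sigma=1$ and finite $\mathcal A$, the choice $\beta=\sqrt{\Lambda/d}$ gives $O(\sqrt{dT\ln(2|\mathcal A|)})$.

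**Safety.** The tail scale $\sigma^2\sqrt T/\beta$ does not involve $d$. For large $T$, it cannot be improved in general among policies with expected regret $O(\beta d\sqrt T)$; see (6) below.

**Robustness.** The policy does not use $T$, $\sigma$ or a confidence level. A poor choice of $\beta$ changes only the coefficients of $\sqrt T$.

## 4 Post-experiment decision

### 4.1 Main results

Consider first $K$ arms with mean vector $\mu$. The noise is additive, with a mean-zero density $f$ that satisfies
$$\int\frac{f(x)^2}{f(x-h)}\,dx\le e^{Jh^2}\qquad\text{for }0\le h\le3/2.\tag{5}$$
Gaussian noise satisfies (5) with $J=1/\sigma^2$. For Laplace noise of scale $b$, the integral is $\frac23e^{h/b}+\frac13e^{-2h/b}$, so Hoeffding's lemma gives $J=9/(8b^2)$. Let $\Gamma_r$ be the set of mean vectors with all gaps at most $r$. Let $N_k$ be the number of pulls of arm $k$.

**Theorem 2 (Safety implies universality).** *Assume (5). Let a $T$-round policy satisfy $\sup_{\mu\in\Gamma_1}\mathbb P(R(T)>x)\le e^{-x/s}$ for all $x\ge x_0$. Put $B=T/(18Js)$, and let $\max\{4x_0,2B\}/T\le\kappa\le1/2$. Then for all $\mu\in\Gamma_{1/2}$ and all $k$,*
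$$\mathbb P\big(N_k<\lfloor B/c(k)\rfloor\big)\le\exp\Big(-\frac{Tc(k)}{16s}\Big).$$
*The policy is $(B,\kappa,Ke^{-\kappa T/(16s)})$-universal on $\Gamma_{1/2}$.*

In a linear bandit the rival may request actions that were never played, so stored observations cannot simply be handed back. They can still be synthesized exactly.

**Lemma 3.** *Consider a linear bandit with $N(0,\sigma^2)$ noise and known $\sigma$. Fix $V\succ0$. Stop a rival just before the first action that would make $\sum_t\|a_t\|^2_{V^{-1}}\ge1$. From one draw $\hat\theta\sim N(\theta,\sigma^2V^{-1})$, and without knowing $\theta$, one can generate a transcript with exactly the law of the stopped rival.*

**Theorem 3 (Universality in linear bandits).** *Consider a linear bandit with $N(0,\sigma^2)$ noise, where $\sigma$ is known to the simulator. Let $T\ge8d$, $\delta\in(0,1)$ and*
$$B=\frac{\beta\sqrt T}{4},\qquad\kappa\ge100\Big(\frac dT+\frac{\beta d+\sigma^2(\Lambda+\ln(1/\delta))/\beta}{\sqrt T}\Big).$$
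*Then the first $T$ rounds of Algorithm 1 are $(B,\kappa,\delta)$-universal on the set of all $\theta$ with gaps at most $1$.*

### 4.2 Implications

**TS-VI is universal.** Theorem 1 of [28] states the hypothesis of Theorem 2 for TS-VI, with $s$ of order $\sqrt{KT}$ and $x_0$ of order $\sqrt{KT\ln K\ln T}$. Hence, once $T/K$ is large, TS-VI is universal on $\Gamma_{1/2}$ with $B$ of order $\sqrt{T/K}$, $\kappa=\tilde O(\sqrt{K/T})$ and $\delta=1/T$. Its own expected cost is $\tilde O(KB)$. The proof also covers rivals that spend $B$ on each arm separately.

**Safety has a matching cost.** Apply Theorem 2 with Gaussian noise, $\kappa=1/2$ and $\mu=(\frac12,0,\dots,0)$. If $x_0\le T/8$ and $\sigma^2\le s\le T/16$, each inferior arm is pulled at least $\lfloor B\rfloor$ times with probability at least $1/2$. Therefore
$$\mathbb E[R(T)]\ge\frac{K-1}{4}\Big\lfloor\frac{\sigma^2T}{18s}\Big\rfloor.\tag{6}$$
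So on the standard basis of $\mathbb R^d$, with $d\ge2$ and $T$ large, expected regret $O(\beta d\sqrt T)$ forces $s=\Omega(\sigma^2\sqrt T/\beta)$.

**All three properties at once.** Take $\sigma=\beta=1$ and $\delta=e^{-d}$, with the smallest $\kappa$ allowed in Theorem 3. Algorithm 1 then has regret $O(d\sqrt T)$ and tail scale $O(\sqrt T)$. It is universal for $B=\sqrt T/4$ at expected cost $O(dB)$.

## 5 The exact price of universality

### 5.1 Main results

Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior. We consider two kinds of model.

- **(L) Gaussian linear bandits.** The noise is $N(0,\sigma^2)$ with known $\sigma>0$, and gaps are at most $1$ on $\Theta$.
- **(F) Finite smooth models.** There are finitely many actions, each with finitely many outcomes. The reward is a known function of the action and outcome with values in $[0,1]$. The probabilities $p_\theta(y\mid a)$ are positive and twice continuously differentiable on a neighborhood of $\Theta$. The model is identifiable in the sense that, for some $\lambda>0$,
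$$\sum_a|p_\theta(\cdot\mid a)-p_{\theta'}(\cdot\mid a)|^2\ge\lambda|\theta-\theta'|^2\qquad\text{for }\theta,\theta'\in\Theta.\tag{7}$$

Let $I_a(\theta)$ be the Fisher information of one outcome of action $a$. The *price of universality* is
$$\rho(\theta,\kappa)=\inf\Big\{z(\mathcal A):\ \int\frac{I_a(\theta)}{c_\theta(a)}\,z(da)\succeq\frac{I_{a'}(\theta)}{c_\theta(a')}\ \text{ for all }a'\in\mathcal A\Big\},\tag{8}$$
where $z$ ranges over finite measures on $\mathcal A$.

**Theorem 4 (Exact price).** *Fix a model of type (L) or (F). Consider any sequence of pairs $(B,\kappa)$ with $0<\kappa\le1$ and $B\kappa\to\infty$.*

*(a) There are experiments that are $(B,\kappa,o(1))$-universal on $\Theta$ and satisfy, uniformly in $\theta\in\Theta$,*
$$\mathbb E_\theta[\mathrm{Cost}]\le(\rho(\theta,\kappa)+o(1))B.$$

*(b) Every sequence of experiments that are $(B,\kappa,o(1))$-universal on $\Theta$ satisfies, uniformly on compact subsets of the interior of $\Theta$,*
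$$\mathbb E_\theta[\mathrm{Cost}]\ge(\rho(\theta,\kappa)-o(1))B.$$

*(c) Always $\rho\le d$. If every $I_a(\theta)$ has rank at most one, then $\rho=d$.*

A rival can run for $T=B/\kappa$ rounds, so $B\kappa\to\infty$ means $B/\sqrt T\to\infty$. The theorem thus reaches arbitrarily close to the minimax scale of regret. Its uniformity includes ties and near ties.

The proof has to overcome three difficulties. First, the costs are unknown and must be learned to relative error $o(1)$ at cost $o(B)$. Lemma 2 does this. Second, a rival is fully adaptive, so its information matrix is random. We complete that matrix to a deterministic one with an artificial Gaussian observation, and then sample the rival's transcript conditionally on the completed score.

Third, some directions are learned to accuracy $T^{-1/2}$ and others only to accuracy $B^{-1/2}$. Curvature of the model couples these scales. Its total effect is of order $T/B^2=1/(B\kappa)$, which vanishes.

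### 5.2 Implications

**Linear and logistic bandits.** Both have rank-one information. The price is therefore exactly $d$ at every interior parameter and for every spanning action set, which must be finite in the logistic case. For $K$ Gaussian or Bernoulli arms it is exactly $K$.

**Markov decision processes.** Consider a tabular episodic MDP with a fixed initial state and total reward in $[0,1]$. Each reachable triple $j$ of stage, state and action has its own unknown law for the reward and next state. These laws have known finite supports, on which probabilities are bounded below.

Treat deterministic policies $g$ as actions and trajectories as outcomes. Each unknown probability is a ratio of sums of trajectory probabilities, with denominator bounded below, so (7) holds. The information matrix is block diagonal. Its $j$th block is proportional to the probability $q_g(j)$ that $g$ visits $j$. Thus (8) becomes
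$$\rho=\min\Big\{\sum_gw_g\,c(g):\ w\ge0,\ \ \sum_gw_g\,q_g(j)\ge\max_{g'}\frac{q_{g'}(j)}{c(g')}\ \text{ for all }j\Big\}.\tag{9}$$
Spending one unit on a maximizing policy for each $j$ is feasible. So the price is at most the number of triples, which can be far below the number of parameters.

**Contextual bandits.** Suppose there are $n$ contexts with known positive probabilities $p(x)$, and $K$ Bernoulli arms in each. Program (9) applies with $j=(x,k)$. It requires $p(x)/(\kappa+p(x)\Delta(x,k))$ visits to $(x,k)$. The most demanding context fixes the number of rounds, and spare rounds go to optimal arms. Hence
$$\rho=\sum_{x,k}\omega(x,k)+\max_x\sum_k\big(1-\omega(x,k)\big),\qquad\omega(x,k)=\frac{p(x)\Delta(x,k)}{\kappa+p(x)\Delta(x,k)}.$$
This equals $K$ when all gaps vanish. It tends to $n(K-1)+1$ as $\kappa\to0$ when each context has a unique best arm. Outside the rank-one case, the price can therefore depend strongly on the instance.

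## 6 Conclusion

In the models considered, one experiment can stand in for every adaptive experiment of a given cost, and (8) is its exact asymptotic price. In $K$-armed bandits, light regret tails already force a policy to be such an experiment. Three questions remain.

**Finite-time bounds for MDPs.** Our construction for (F) enumerates actions, which in an MDP are policies. We prove no polynomial bound on its lower-order terms or its running time.

**The minimax scale.** When $B\kappa$ stays bounded, Theorems 2 and 3 give upper bounds, but the exact price is not determined.

**Other safe policies.** We do not know whether every safe linear bandit policy is universal. Lemma 3 uses a design fixed before its noise is drawn, which a fully sequential policy need not provide.

## A Proof of Results

We use the Lindeberg theorem, Scheffé's lemma and Le Cam's third lemma [26], together with three further facts.

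- If $\sum_iv_iv_i^\top=\mathrm{Id}$ in $\mathbb R^d$, there are $s_i\ge0$, at most $4d$ of them nonzero, with $\mathrm{Id}\preceq\sum_is_iv_iv_i^\top\preceq9\,\mathrm{Id}$ [4].
- Kullback–Leibler divergence is jointly lower semicontinuous under weak convergence [19].
- For an experiment of finite expected length under $\theta$, the divergence between its transcript laws under $\theta$ and $\theta'$ is $\mathbb E_\theta\sum_t\mathrm{KL}(P_\theta(\cdot\mid a_t)\,\|\,P_{\theta'}(\cdot\mid a_t))$. This is the chain rule; see [12, 14].

**Proof of Lemma 1.** Let $M$ maximize $\ln\det$ over the convex hull of $\{X_a\}$. By Carathéodory's theorem, $M=\sum_a\xi_aX_a$ for a probability vector $\xi$ on at most $d^2+1$ actions. Optimality gives $\operatorname{tr}(M^{-1}X_a)\le d$ for all $a$. Since the $\xi$-average of these traces is $d$, equality holds on the support of $\xi$. The trace bound implies $X_a\preceq dM$, so $z=d\xi$ proves (i).

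For (ii), let $z$ be a cover and $W=\int X_a\,z(da)$, which is positive definite. For a matrix of rank at most one, $X_a\preceq W$ implies $\operatorname{tr}(W^{-1}X_a)\le1$. Integrating against $z$ gives $d\le z(\mathcal A)$.

For (iii), apply [4] to the rank-one matrices $\xi_aM^{-1/2}X_aM^{-1/2}$. This gives $M\preceq\sum_as_a\xi_aX_a\preceq9M$. The left inequality shows that $z_a=ds_a\xi_a$ is a cover. Taking the trace of the right inequality against $M^{-1}$ gives $\sum_az_a\le9d$. □

**Proof of Lemma 2.** By the definition of $e_m$,
$$\hat c_m\le\tfrac32\Delta+e_m+\kappa_m,\qquad\Delta\le2\hat\Delta_m+2e_m.\tag{10}$$
Put $g=2\varepsilon(e_m+\kappa_m)+\chi_m/(2\varepsilon B_m)$. By (2) and (10),
$$|\langle a,\hat\theta_m-\theta\rangle|\le\sqrt{\frac{\chi_m\hat c_m(a)}{B_m}}\le\varepsilon\hat c_m(a)+\frac{\chi_m}{4\varepsilon B_m}\le\tfrac32\varepsilon\Delta(a)+\frac g2.$$
Since $\frac32\varepsilon\le1$, no estimated mean exceeds the optimal mean by more than $g/2$. The estimate at an optimal action falls short of it by at most $g/2$. So the estimated optimal mean has error at most $g/2$, and (3) follows.

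Taking $\varepsilon=1/8$ gives $e_{m+1}\le(e_m+\kappa_m)/4+4\chi_m/B_m$. Also $e_0\le1/2=4d/T_0$. From one epoch to the next, $T_m$ quadruples, $B_m$ doubles and $\kappa_m$ halves. Induction yields (4).

Given earlier epochs, the design of epoch $m$ is fixed. Hence $Y=V_m^{1/2}(\hat\theta_m-\theta)$ is conditionally $\sigma$-sub-Gaussian in every direction. With an independent $G\sim N(0,\mathrm{Id})$,
$$\mathbb Ee^{|Y|^2/(4\sigma^2)}=\mathbb Ee^{\langle G,Y\rangle/(\sqrt2\sigma)}\le\mathbb Ee^{|G|^2/4}=2^{d/2}.$$
We have $\chi_m\le|Y|^2$. The same calculation in one dimension, summed over actions, gives the alternative bound $\sqrt2|\mathcal A|$. Thus $\mathbb Ee^{\chi_m/(4\sigma^2)}\le e^\Lambda$. Convexity extends this to the stated combinations. □

**Proof of Theorem 1.** In epoch $m$, rounding adds at most $4d$ to the regret. The unrounded design has estimated cost at most $9dB_m$, and the remaining plays have $\hat\Delta_m=0$. By (10) and (4), the regret of the epoch is at most
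$$4d+18dB_m+2e_mT_m\le12d+\sqrt{T_m}\,\big(54\beta d+32\bar\chi_m/\beta\big).$$

If $T\le8d$, then $R(T)\le T\le9\sqrt{dT}$. Otherwise round $T$ lies in an epoch $M\ge1$ with $T_M\le4T$. Then $\sum_{m\le M}\sqrt{T_m}\le4\sqrt T$ and $12d(M+1)\le12d\,2^M\le9\sqrt{dT}$. Therefore
$$R(T)\le9\sqrt{dT}+216\beta d\sqrt T+\frac{128\sqrt T}{\beta}\chi,\qquad\chi=\sum_{m\le M}\frac{\sqrt{T_m}}{4\sqrt T}\bar\chi_m.$$
Lemma 2 applies to $\chi$. Jensen's inequality gives $\mathbb E\chi\le4\sigma^2\Lambda$. Markov's inequality gives $\mathbb P(\chi>4\sigma^2(\Lambda+u))\le e^{-u}$ for $u\ge0$. □

**Proof of Theorem 2.** Generate an infinite i.i.d. stack of rewards for each arm, and let the $i$th pull of an arm read its $i$th entry. Fix $k$. Write $c=c(k)\le1$, $n=\lfloor B/c\rfloor\le T/2$ and $E=\{N_k<n\}$. The event $E$ depends on stack $k$ only through its first $n$ entries.

Let $\mathbb P'$ be the law obtained by raising $\mu_k$ by $h=\Delta(k)+c/2\le3c/2$. Every other arm now has a gap in $[c/2,1]$, so the new mean vector lies in $\Gamma_1$. On $E$, its regret exceeds $Tc/4\ge x_0$. Thus $\mathbb P'(E)\le e^{-Tc/(4s)}$. By Cauchy–Schwarz and (5),
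$$\mathbb P(E)^2\le\mathbb P'(E)\,e^{nJh^2}\le\exp\Big(-\frac{Tc}{4s}+\frac94JBc\Big)=\exp\Big(-\frac{Tc}{8s}\Big).$$
This proves the first claim.

To simulate a rival, answer its $i$th pull of arm $k$ with the policy's $i$th observation of that arm, and stop if there is none. Compare this with running the rival on the full stacks, which has exactly the right law. If that run costs at most $B$, it pulls each arm $k$ at most $\lfloor B/c(k)\rfloor$ times. The two runs then agree unless $N_k<\lfloor B/c(k)\rfloor$ for some $k$. A union bound gives (1). □

**Proof of Lemma 3.** Start with $W=V$ and $Z=V\hat\theta$. We maintain the following invariant: given the simulated history, $W=V-\sum_ta_ta_t^\top$ and $Z\sim N(W\theta,\sigma^2W)$.

Suppose the stopped rival requests $a$. Each action satisfies $a_ta_t^\top\preceq\|a_t\|^2_{V^{-1}}V$, so the stopping rule ensures $W-aa^\top\succ0$. Hence $q=a^\top W^{-1}a<1$. Draw a fresh $\xi\sim N(0,1)$ and answer with
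$$y=a^\top W^{-1}Z+\sigma\sqrt{1-q}\,\xi.$$
Given the history and $a$, the pair $(Z,y)$ is jointly Gaussian, with $y\sim N(\langle a,\theta\rangle,\sigma^2)$ and $\operatorname{Cov}(Z,y)=\sigma^2a$. So $Z-ay$ is independent of $y$ and has law $N((W-aa^\top)\theta,\sigma^2(W-aa^\top))$. Replacing $(W,Z)$ by $(W-aa^\top,Z-ay)$ restores the invariant. □

**Proof of Theorem 3.** Let $m$ be the last completed epoch. Then $T_m>3T/16$, so $B_m>\sqrt3B$. Consider the event $\bar\chi_m\le4\sigma^2(\Lambda+\ln(1/\delta))$. It depends only on earlier epochs, and it has probability at least $1-\delta$ by Lemma 2. On this event, (4) gives
$$e_m+\kappa_m\le\frac{22d}T+\frac{84\beta d}{\sqrt T}+\frac{148\sigma^2(\Lambda+\ln(1/\delta))}{\beta\sqrt T}\le\frac32\kappa.$$
Hence $\hat c_m\le\frac32c$ by (10). By (2), every action sequence of cost at most $B$ has $\sum_t\|a_t\|^2_{V_m^{-1}}\le3B/(2B_m)<1$.

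Given earlier epochs, $\hat\theta_m\sim N(\theta,\sigma^2V_m^{-1})$. Apply Lemma 3. On the event above, its stopping rule affects the rival only when the rival's cost exceeds $B$. Averaging over earlier epochs gives (1). □

In the rest of the appendix, limits are taken along the sequence in Theorem 4. Constants in $O(\cdot)$ may depend on the model and on a fixed $\varepsilon$, but not on $\theta$ or the rival. Note that $\kappa\le c(a)\le2$.

**Lemma 4.** *In models (L) and (F), there is a pilot experiment of expected cost $o(B)$ that outputs a continuous function $\hat c\ge\kappa$ with*
$$(1+\zeta)^{-1}c\le\hat c\le(1+\zeta)c,$$
*where $\zeta\ge0$ is random and $\mathbb E\zeta\to0$. Both limits are uniform in $\theta$.*

**Proof.** In (F), represent the actions by the standard basis of $\mathbb R^{|\mathcal A|}$ and use only the rewards. Both models are then linear bandits of fixed dimension.

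Put $B'=\sqrt{B/\kappa}$. Then $B'=o(B)$ and $B'\kappa=\sqrt{B\kappa}\to\infty$. Choose $m$ with $B'/\kappa\le T_m<4B'/\kappa$. Run Algorithm 1 with $\beta=B'/\sqrt{T_m}$ to the end of epoch $m$. By Theorem 1, the expected cost is $O(\sqrt{T_m}+B'+T_m/B'+\kappa T_m)=O(B')$.

Here $B_m=B'$ and $\kappa_m=O(\kappa)$, and (4) gives $\mathbb Ee_m=O(\kappa)$. Put $\hat c=\hat\Delta_{m+1}+\kappa$. Inequality (3) with $\varepsilon=(B\kappa)^{-1/4}$ gives $|\hat c-c|\le\alpha c+g$. Here $\alpha\to0$ is deterministic, and $\mathbb Eg/\kappa=O((B\kappa)^{-1/4})$. Since $c$ and $\hat c$ are both at least $\kappa$, we may take $1+\zeta=(1+g/\kappa)/(1-\alpha)$. □

We next record two facts about (F). First, differentiating (7) shows that $\sum_aI_a(\theta)$ is bounded below by a fixed positive multiple of $\mathrm{Id}$ on $\Theta$. Second, let $\psi(a,y)$ be the score at $\theta_0$. If $\theta_0$ and $\theta_0+u$ lie in $\Theta$, then
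$$\frac{p_{\theta_0+u}(y\mid a)}{p_{\theta_0}(y\mid a)}=1+u^\top\psi(a,y)+r(a,y),\qquad|r|=O(|u|^2).\tag{11}$$
Both $\psi$ and $r$ have mean zero under $p_{\theta_0}(\cdot\mid a)$.

**Lemma 5.** *In (F), let $|u|=O(B^{-1/2})$. Suppose an experiment surely has $O(B/\kappa)$ rounds and surely satisfies $v:=\sum_tu^\top I_{a_t}(\theta_0)u=O(1)$. Then, under $\theta_0$, the log-likelihood ratio of $\theta_0+u$ to $\theta_0$ is $\sum_tu^\top\psi_t-v/2+o_P(1)$.*

**Proof.** Surely $\sum_tr_t^2=O(1/(B\kappa))\to0$. The $r_t$ are martingale differences, so $\sum_tr_t=o_P(1)$. The martingale $\sum_t(u^\top\psi_t)^2-v$ has variance $O(1/B)$. Writing $x_t=u^\top\psi_t+r_t$, we get $\sum_tx_t^2=v+o_P(1)$ and $\max_t|x_t|\to0$. Now sum the expansion $\ln(1+x_t)=x_t-x_t^2/2+O(|x_t|^3)$. □

**Proof of Theorem 4(c).** Apply Lemma 1 to $X_a=I_a(\theta)/c(a)$. □

**Proof of Theorem 4(a).** Fix $\varepsilon\in(0,1)$. We construct experiments with simulation error at most $\varepsilon+o(1)$ and expected cost at most $(\rho+C\varepsilon+o(1))B$, where $C$ depends only on the model. Letting $\varepsilon\to0$ slowly enough then proves (a).

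First run the pilot of Lemma 4. Choose a deterministic $\bar\zeta\to0$ with $\sup_\theta\mathbb P(\zeta>\bar\zeta)\to0$.

*Model (L).* Take the cover $z$ of Lemma 1(i) for $aa^\top/\hat c(a)$. Play each $a$ in its support $\lceil(1+\varepsilon)Bz_a/\hat c(a)\rceil$ times. The expected cost is at most $(1+\varepsilon)(1+\mathbb E\zeta)dB+O(1)$, and $\rho=d$.

The Gram matrix satisfies $\|a\|^2_{V^{-1}}\le\hat c(a)/((1+\varepsilon)B)$. When $\zeta<\varepsilon$, every action sequence of cost at most $B$ therefore has $\sum_t\|a_t\|^2_{V^{-1}}<1$. Lemma 3, applied given the pilot, proves (1) with $\delta=\sup_\theta\mathbb P(\zeta\ge\varepsilon)\to0$.

*Model (F), Step 1: localization.* Play each action $\lceil\varepsilon B/\hat c(a)\rceil$ times, and let $\hat p_a$ be its empirical outcome distribution. This costs at most $(\varepsilon|\mathcal A|+o(1))B$ in expectation. Let $\theta_0$ minimize
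$$D(\theta')=\sum_a|p_{\theta'}(\cdot\mid a)-\hat p_a|^2/\hat c(a)$$
over $\Theta$, and put $u=\theta-\theta_0$.

Given the pilot, $\mathbb ED(\theta)\le|\mathcal A|/(\varepsilon B)$. So the event
$$\mathcal G=\{\zeta\le\bar\zeta,\ D(\theta)\le|\mathcal A|/(\varepsilon^2B)\}$$
has probability at least $1-\varepsilon-o(1)$. On $\mathcal G$, the triangle inequality gives $|p_\theta(\cdot\mid a)-p_{\theta_0}(\cdot\mid a)|^2=O(c(a)/B)$ for each $a$. By (7) and (11), and because $B^{-2}=o(c(a)/B)$,
$$|u|^2=O(1/B),\qquad u^\top I_a(\theta_0)u=O(c(a)/B).\tag{12}$$

*Step 2: the main design and its cost.* Let $\hat z$ be a cover of least mass for $\hat X_a=I_a(\theta_0)/\hat c(a)$. Its mass $\hat\rho$ is always at most $d$. Play each $a$ exactly $n_a=\lceil(1+\varepsilon)^3B\hat z_a/\hat c(a)\rceil$ times, and then stop.

We claim that $\hat\rho\le\rho+o(1)$ on $\mathcal G$. The quantity $\|x\|_{I_a(\theta)}$ is the Euclidean norm of the vector $\big(x^\top\nabla p_\theta(y\mid a)/\sqrt{p_\theta(y\mid a)}\big)_y$. It therefore changes by $O(|u||x|)$ between $\theta$ and $\theta_0$. After division by $\sqrt{c(a)}$, the change is $O(|x|/\sqrt{B\kappa})$.

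Put $X_a=I_a(\theta)/c(a)$. Since also $\zeta\le\bar\zeta$, there is a deterministic $\gamma\to0$ such that
$$\hat X_a\preceq(1+\gamma)X_a+\gamma\,\mathrm{Id},\qquad X_a\preceq(1+\gamma)\hat X_a+\gamma\,\mathrm{Id}.$$
If $z$ is optimal in (8), it follows that $\hat X_{a'}\preceq(1+\gamma)^2\sum_az_a\hat X_a+O(\gamma)\,\mathrm{Id}$ for all $a'$. On $\mathcal G$, the sum $\sum_a\hat X_a$ is bounded below by a positive multiple of $\mathrm{Id}$. So the weights $(1+\gamma)^2z_a+O(\gamma)$ form a cover for $\hat X$, which proves the claim.

The expected cost of this step is thus at most
$$(1+\varepsilon)^3B\,\mathbb E[(1+\zeta)\hat\rho]+O(1)\le(1+\varepsilon)^3(\rho+\varepsilon d+o(1))B.$$

*Step 3: from the data to a Gaussian vector.* Condition on the pilot and on Step 1, with $\mathcal G$ holding. To prove uniform convergence, it suffices to treat an arbitrary sequence of parameters, rivals and such realizations. We may also pass to subsequences.

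Let $W=\sum_an_aI_a(\theta_0)$. By construction,
$$I_a(\theta_0)\preceq\frac{\hat c(a)}{(1+\varepsilon)^3B}\,W\qquad\text{for all }a.\tag{13}$$
Summing over $a$ shows that $\|W^{-1/2}\|=O(B^{-1/2})$. Since $n_a=O(B/c(a))$, (12) gives $u^\top Wu=O(1)$. Put $\tilde W=W/(1+\varepsilon)$ and $h=\tilde W^{1/2}u$. We may assume that $h$ converges.

Let $S_0=W^{-1/2}\sum\psi_t$, where the sum runs over the plays of Step 2 and scores are taken at $\theta_0$. Under $\theta_0$, the Lindeberg theorem gives $S_0\Rightarrow N(0,\mathrm{Id})$. By Lemma 5 and Le Cam's third lemma, $S_0-W^{1/2}u\Rightarrow N(0,\mathrm{Id})$ under $\theta$.

The simulator draws $\xi\sim N(0,\mathrm{Id})$ and forms
$$Z_0=(S_0+\sqrt\varepsilon\,\xi)/\sqrt{1+\varepsilon}.$$
Convolution with a fixed Gaussian turns weak convergence into pointwise convergence of densities. By Scheffé's lemma, under $\theta$,
$$\mathrm{TV}\big(\text{law of }Z_0,\ N(h,\mathrm{Id})\big)\to0.\tag{14}$$

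*Step 4: from the Gaussian vector to the rival.* Stop the rival just before its total $\hat c$-cost would exceed $(1+\varepsilon)B$. Once $\bar\zeta\le\varepsilon$, this affects it only when its true cost exceeds $B$. The stopped rival has $O(B/\kappa)$ rounds. For its transcript $X$, define
$$S=\tilde W^{-1/2}\sum_t\psi_t,\qquad V=\tilde W^{-1/2}\Big(\sum_tI_{a_t}(\theta_0)\Big)\tilde W^{-1/2}.$$
By (13), $V\preceq\mathrm{Id}/(1+\varepsilon)$ on every path.

Let $Q$ be the following joint law of $(X,Z)$: run the stopped rival under $\theta_0$, and then draw $Z\sim N(S,\mathrm{Id}-V)$. **The simulator outputs a draw from the conditional law of $X$ under $Q$ given $Z=Z_0$.** This does not use $\theta$.

We first show that the density $q$ of $Z$ under $Q$ converges in $L^1$ to the standard normal density $\phi$. Fix $x\in\mathbb R^d$. The increments of $x^\top S$ are conditionally centered and of size $O(B^{-1/2})$. So the product over rounds of the conditional means of $\exp(ix^\top\tilde W^{-1/2}\psi_t)$ is $\exp(-x^\top Vx/2+O(B^{-1/2}))$. The ratio of $e^{ix^\top S}$ to this product is the final value of a martingale with mean one. Hence
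$$\mathbb E_Q\exp\big(ix^\top S+x^\top Vx/2\big)\to1.$$
It follows that $S+N(0,\mathrm{Id}/(1+\varepsilon)-V)$ converges weakly to $N(0,\mathrm{Id}/(1+\varepsilon))$. The variable $Z$ is this sum plus an independent $N(0,\varepsilon\,\mathrm{Id}/(1+\varepsilon))$. As in Step 3, $\|q-\phi\|_1\to0$.

Now compare two more laws for $(X,Z)$.

- Under $P$, the stopped rival is run under $\theta$, and then $Z\sim N(S+(\mathrm{Id}-V)h,\ \mathrm{Id}-V)$.
- Under $P'$, $Z\sim N(h,\mathrm{Id})$, and $X$ given $Z$ is distributed as under $Q$.

By Lemma 5, in $Q$-probability,
$$\ln\frac{dP}{dQ}=\Big(h^\top S-\frac{h^\top Vh}2+o_P(1)\Big)+\Big(h^\top(Z-S)-\frac{h^\top(\mathrm{Id}-V)h}2\Big)=h^\top Z-\frac{|h|^2}2+o_P(1).$$
Directly from the definition,
$$\frac{dP'}{dQ}=\exp\Big(h^\top Z-\frac{|h|^2}2\Big)\frac{\phi(Z)}{q(Z)}.$$
Since $\mathbb E_Q|\phi(Z)/q(Z)-1|=\|\phi-q\|_1\to0$, we get $dP/dP'\to1$ in $Q$-probability.

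For every event $E$ and every $L>0$,
$$P'(E)\le P'(|Z|>L)+e^{|h|L}\big(Q(E)+\|\phi-q\|_1\big).$$
So $dP/dP'\to1$ also in $P'$-probability. Therefore $\mathrm{TV}(P,P')=\mathbb E_{P'}(1-dP/dP')_+\to0$.

Together with (14), this shows that the simulated transcript is within $o(1)$ in total variation of the stopped rival's transcript under $\theta$. Adding the probabilities of stopping and of $\mathcal G^c$ gives (1) with $\delta\le\varepsilon+o(1)$. □

**Proof of Theorem 4(b).** Take any sequence of parameters $\theta$ in a compact subset of the interior of $\Theta$. Since $\rho\le d$, we may assume $\mathbb E_\theta[\mathrm{Cost}]\le dB$. Then $\mathbb E_\theta\tau\le dB/\kappa$.

Write $I_a=I_a(\theta)$ and $X_a=I_a/c(a)$. Let $z$ be the measure that records the expected amount the experiment spends on each set of actions. Its mass is $\mathbb E_\theta[\mathrm{Cost}]$, and
$$W:=\int X_a\,z(da)=\mathbb E_\theta\sum_tI_{a_t}.$$
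Let $z^\circ$ be a cover of mass $d$, and put $G=B\int X_a\,z^\circ(da)$. Fix $\varepsilon\in(0,1/2)$. We claim that eventually
$$W+\varepsilon G\succeq(1-2\varepsilon)BX_a\qquad\text{for all }a.\tag{15}$$
If so, $(z+\varepsilon Bz^\circ)/((1-2\varepsilon)B)$ is a cover. This gives $\mathbb E_\theta[\mathrm{Cost}]\ge(\rho-3\varepsilon d)B$, which proves (b).

Suppose (15) fails along a subsequence, for an action $a^\circ$ and a direction $u$. Scale $u$ so that $B\,u^\top X_{a^\circ}u=1$. Then $u^\top Gu\le1/\varepsilon$, and so
$$u^\top Wu<1-2\varepsilon,\qquad u^\top I_au\le\frac{c(a)}{\varepsilon B}\quad\text{for all }a.\tag{16}$$
In particular $|u|^2=O(1/B)$, and eventually $\theta'=\theta+u\in\Theta$.

*One rival is affordable under both parameters.* By (16), together with (11) in model (F),
$$|\mu_{\theta'}(a)-\mu_\theta(a)|=O\big(\sqrt{c(a)/B}\big)\le\eta\,c(a),\qquad\eta=O\big((B\kappa)^{-1/2}\big).$$
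Once $\eta\le1$, the optimal mean moves by at most $\eta\kappa$. Hence $c_{\theta'}(a^\circ)\le(1+2\eta)c(a^\circ)$. Let the rival play $a^\circ$ exactly $N=\lfloor(1-\varepsilon)B/c(a^\circ)\rfloor$ times. Eventually it costs at most $B$ under both $\theta$ and $\theta'$.

*This rival forces a lower bound on divergence.* Let $\Psi=\sum_{t\le N}u^\top\psi_t$, with scores taken at $\theta$. We have $Nu^\top I_{a^\circ}u\to v:=1-\varepsilon$. Thus $\Psi\Rightarrow N(0,v)$ under $\theta$, and $\Psi\Rightarrow N(v,v)$ under $\theta'$. In (L) this is an exact Gaussian calculation. In (F) it follows from the Lindeberg theorem, Lemma 5 and Le Cam's third lemma.

By universality, $\Psi$ has the same two limits when it is computed from the simulated transcript. Data processing and lower semicontinuity give
$$\liminf\mathrm{KL}\big(\mathbb P^U_\theta\,\|\,\mathbb P^U_{\theta'}\big)\ge(1-\varepsilon)/2.\tag{17}$$

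*The experiment cannot meet this bound.* In (L), the chain rule shows that the divergence equals $u^\top Wu/2$. In (F), write $x=u^\top\psi+r$ as in (11). Since $x$ has mean zero and tends to zero uniformly, the divergence of one round is $-\mathbb E\ln(1+x)\le(\frac12+o(1))\mathbb Ex^2$. The chain rule and Minkowski's inequality bound the total by
$$\big(\tfrac12+o(1)\big)\Big(\sqrt{u^\top Wu}+O\big(|u|^2\sqrt{\mathbb E_\theta\tau}\big)\Big)^2.$$
Here $|u|^2\sqrt{\mathbb E_\theta\tau}=O((B\kappa)^{-1/2})\to0$. In both models, (16) therefore bounds the divergence by $(1-2\varepsilon)/2+o(1)$. This contradicts (17) and proves (15). □
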